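# UNIFORMLY EFFICIENT ESTIMATION OF ANTISYMMETRIC FUNCTIONALS UNDER HYPOTHESES WEAKER THAN EXCHANGEABILITY: THE OVERFIT OF LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

Suppose that a bivariate distribution gives mean zero to $d$ antisymmetric functions. The leading case is a square table with equal marginals. For a bounded antisymmetric integrand, we ask how far $n$ times the mean square error must exceed the efficiency bound in the worst case. The answer is governed by the largest downward bias $\omega_n$ of the mean squared residual when the integrand is regressed on the constraints. Assume that ties are possible and that the functions involved have compact joint range. Then the minimax excess of unbiased estimators lies between $\omega_n/16$ and $C\log^3(2d)(\omega_n+1/n)$ for every $n$, and no estimator has worst-case excess below $c\,\omega_n^5-1/n$. In a fixed model, uniform efficiency is therefore possible if and only if $\omega_n\to0$. No condition on correlations, leverages or cell probabilities is imposed. The least squares estimator itself can miss the optimal excess by a factor polynomial in $d$.

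*AMS subject classifications.* Primary 62G05, 62C20.

*Key words and phrases.* Equal marginals, moment restrictions, control variates, deficiency, leverage, structural zeros.

## 1. Introduction.

We observe independent pairs $Z_j=(X_j,Y_j)$, $j=1,\dots,n$, with distribution $Q$ on a Borel set $\mathcal Z\subset\mathbb R^2$. The set $\mathcal Z$ is closed under the swap $z=(x,y)\mapsto\bar z=(y,x)$. A function $f$ is *antisymmetric* if $f(\bar z)=-f(z)$. We write $w(f)$ for $\int f\,dw$.

Let $V$ be a $d$-dimensional space of bounded antisymmetric functions, and consider the model
$$\mathcal Q=\{Q:\ Q(g)=0\text{ for all }g\in V\}.$$
Every finite system of bounded moment restrictions implied by exchangeability has this form. In a $k\times k$ table, the functions $a(x)-a(y)$ express equality of the marginals, and $\mathcal Z$ may omit any symmetric set of off-diagonal cells. Other choices of $V$ express equality of some moments, symmetry of a discrete difference $X-Y$, or exchangeability of a table.

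The parameter is $\theta=Q(\psi)$ for an antisymmetric $\psi$ with $|\psi|\le1$. An example is $P(X<Y)-P(Y<X)$. Such parameters vanish under exchangeability, so they measure what the weaker hypothesis leaves open. The efficiency bound is
$$\sigma^2(Q)=\min_{g\in V}\operatorname{Var}_Q(\psi-g).$$

Peng and Schick (2005) treated continuous equal marginals by regressing $\psi$ on $d$ estimated basis functions and averaging the residuals. They proved efficiency at each fixed $Q$ under a correlation bound, a condition on the tangent space, and $d^5/n\to0$. Bickel, Ritov and Wellner (1991) and Peng and Schick (2002) have corresponding results for known marginals.

Such results do not say when the bound is within reach of a sample of given size. In the simulations of Peng and Schick (2005) for $P(X\le Y)$, the mean square error stayed above its asymptotic value for every number of basis functions tried. It is natural to ask whether gaps of this kind belong to the estimator or to the problem.

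We study the worst-case form of this question. The *excess* of an estimator $T$ is
$$e_n(T)=\sup_{Q\in\mathcal Q}\big\{nE_Q(T-\theta)^2-\sigma^2(Q)\big\}.$$
Let $\mathcal E_n$ be its infimum over all estimators, and $\mathcal U_n$ its infimum over those unbiased on $\mathcal Q$. For a finite measure $w$ put
$$S(w)=\min_{g\in V}w\big((\psi-g)^2\big).$$
If $p_n$ is the empirical distribution of $n$ draws from $p$, then $S(p_n)$ is the mean squared residual of the least squares fit. We call
$$\omega_n=\sup_p\Delta_n(p),\qquad \Delta_n(p)=S(p)-E\,S(p_n),$$
the *overfit*. The supremum is over all distributions on $\mathcal Z$.

Under Assumption 1 below we shall prove, for all $n$ and with absolute constants $c,C>0$, that
$$\frac{\omega_n}{16}\ \le\ \mathcal U_n\ \le\ C\log^3(2d)\Big(\omega_n+\frac1n\Big) \tag{1.1}$$
and
$$c\,\omega_n^5-\frac1n\ \le\ \mathcal E_n\ \le\ \mathcal U_n. \tag{1.2}$$
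Note that $S(Q)=\sigma^2(Q)+\theta^2$ on $\mathcal Q$. In a fixed model, then, the efficiency bound can be attained uniformly exactly when the mean squared residual estimates $\sigma^2+\theta^2$ with uniformly vanishing bias. The inequalities hold for each $V$ and each $\psi$ separately. We do not know whether the logarithm in (1.1) or the fifth power in (1.2) is needed.

The closest earlier results give sufficient conditions or concern other models.

- Portier and Segers (2019) prove asymptotic normality of the least squares control variate estimator when the leverage function is uniformly $o(n/d)$.
- Liu, Mehta, Pal and Harchaoui (2024) bound the mean square error of raking to two known marginals, for sample sizes that depend on the smallest marginal probability.
- Robins and Ritov (1997) show that efficiency bounds can fail to be uniformly attainable in missing data models. Mou, Wainwright and Bartlett (2022) give finite-sample upper and lower bounds for such models with known propensity scores.

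In our problem the fitted correction must lie exactly in $V$ to have mean zero. This rules out the nonlinear predictors used in distribution-free regression by Forster and Warmuth (2002) and Mourtada, Vaškevičius and Zhivotovskiy (2021). For linear predictors, Vaškevičius and Zhivotovskiy (2020) bound the risk by leverage-weighted residuals plus a term involving norms of the covariates and coefficients. We avoid such a term by penalizing the residuals at points about which the sample says little. Our estimator solves convex problems, but we make no claim about its running time.

Section 2 relates the overfit to leverages. Section 3 contains the lower bounds and Section 4 the estimator. Section 5 evaluates the overfit for several patterns of structural zeros and shows that least squares does not attain (1.1). One lemma is proved in Section 6.

## 2. Some Preliminaries.

Fix a basis $v=(v_1,\dots,v_d)^\top$ of $V$, where $d\ge1$. The following is assumed throughout.

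**Assumption 1.** *The set $\mathcal Z$ contains a point $o$ with $\bar o=o$. The functions $\psi$ and $v$ are measurable and antisymmetric, $|\psi|\le1$, and the range of $(\psi,v)$ is compact.*

Compactness holds for tables, for functions with finitely many values, and for continuous functions on a compact $\mathcal Z$. Both $\psi$ and $v$ vanish at $o$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Write $|w|$ for the mass of $w$, and put $M(w)=w(vv^\top)$. The function $S$ is increasing, concave, positively homogeneous and at most $|w|$. As an infimum of linear functions, it is continuous along segments.

Let $r_w$ minimize $w(f^2)$ over $f\in\psi+V$. Then
$$w(r_wg)=0,\qquad w\big((r_w+g)^2\big)=S(w)+w(g^2),\qquad g\in V. \tag{2.1}$$
Call $w$ *nonsingular* if $M(w)$ is. In that case define the leverage
$$R_w(z)=v(z)^\top M(w)^{-1}v(z).$$
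It decreases as $w$ increases, and $g(z)^2\le R_w(z)\,w(g^2)$ for $g\in V$. With $r=r_w(z)$, $R=R_w(z)$ and $w'=w+t\delta_z$, the rank one update formulas read
$$S(w')-S(w)=\frac{tr^2}{1+tR},\qquad r_{w'}(z)=\frac r{1+tR},\qquad R_{w'}(z)=\frac R{1+tR}. \tag{2.2}$$

**LEMMA 2.1.** *The supremum defining $\omega_n$ may be restricted to finitely supported exchangeable $p$. For $m\ge n$ we have $\omega_m\le\omega_n$ and $n\omega_n\le4m\omega_m$. If $\Pi$ is a Poisson process with intensity $(n/2)p$, then*
$$E\,S(\Pi)\le\frac n2\Big(S(p)-\frac{\Delta_n(p)}2\Big). \tag{2.3}$$

PROOF. Since $(\psi-g)^2$ is symmetric, symmetrizing $p$ does not change $\Delta_n(p)$. The law of large numbers, applied to $V$ modulo its $p$-null elements, gives $E\,S(p_m)\to S(p)$. The unconditional law of $n$ draws from $p_m$ is within $n^2/m$ of $p^n$ in total variation. Hence $E\Delta_n(p_m)\to\Delta_n(p)$, which proves the first claim.

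By concavity, $\Delta_n(p)\ge0$. It is also nonincreasing in $n$, because $p_{n+1}$ is the average of its leave-one-out versions.

Let $J$ be Poisson or binomial with mean $n/2$. Size biasing and Markov's inequality give $E[J\mathbf 1\{J\le n\}]\ge n/4$. For the counting measure $\Pi$ of $J$ draws from $p$ we have $E\,S(\Pi)=E[J(S(p)-\Delta_J(p))]$. This gives (2.3) in both cases. The binomial case says that $m\Delta_m(p')\ge n\Delta_n(p)/4$ for $p'=\frac n{2m}p+(1-\frac n{2m})\delta_o$. □

In the next three lemmas all measures have finite support. For nonsingular $w$ put
$$\Gamma(w)=w\Big(\frac{R_w}{1+R_w}\,r_w^2\Big).$$

**LEMMA 2.2.** *If $w$ is nonsingular and $|w|\le n$, then $\Gamma(w)\le2n\omega_n$.*

PROOF. After adding mass at $o$, we may write $w=np$. Drop the subscript $w$, and let $N$ be the counting measure of a sample $Z_1,\dots,Z_n$ from $p$. Then
$$n\Delta_n(p)=E\sup_{g\in V}\{2N(rg)-N(g^2)\}.$$
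Put $b=M^{-1}vr/(1+R)$, $\bar b=p(b)$ and $g=v^\top\sum_j(b(Z_j)-\bar b)$. As $p(rv)=0$, we have $E\,N(rg)=w(rv^\top b)=\Gamma(w)$. Moreover,
$$
\begin{aligned}
E\,N(g^2)&=w\big((v^\top(b-\bar b))^2\big)+(n-1)\,p\big((b-\bar b)^\top M(b-\bar b)\big)\\
&\le 2w\big((v^\top b)^2\big)+(n+1)\,p(b^\top Mb)\\
&\le 2w\Big(r^2\,\frac{R^2+R}{(1+R)^2}\Big)=2\Gamma(w).
\end{aligned}
$$
Inserting $g/2$ in the supremum gives $n\Delta_n(p)\ge\Gamma(w)/2$. □

**LEMMA 2.3.** *If $|w|\le n$ and $|\nu|\le1$, then $S(w+\nu)-S(w)\le4+34n\omega_n$.*

PROOF. First let $\nu=\delta_z$. By continuity along segments we may assume that $w$ is nonsingular. Put $r=r_w(z)$ and $R=R_w(z)$.

If $R\le1/n$, then $(r-\psi(z))^2\le R\,w(\psi^2)\le1$, so $r^2\le4$. Otherwise $w+\delta_z/R$ has mass at most $2n$, and (2.2) and Lemma 2.2 yield
$$\frac{r^2}{8(1+R)}\le\Gamma(w+\delta_z/R)\le4n\omega_n.$$
In both cases $S(w+\delta_z)-S(w)\le4+32n\omega_n$.

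For general $\nu$, add mass at $o$ so that $|w|=n$ and $|\nu|=1$. Draw $n+1$ points from $(w+\nu)/(n+1)$. Let $N$ be their counting measure and $N'$ the part drawn from the component $w$. On average one point comes from $\nu$. Removing these points one at a time gives
$$E\,S(N)\le E\,S(N')+4+32n\omega_n.$$
Finally, $E\,S(N')\le S(w)$ by concavity, and $S(w+\nu)\le E\,S(N)+2n\omega_n$. □

The overfit can be bounded by linear algebra. Define
$$\Lambda=\sup\{w(R_wr_w^2):\ w\text{ nonsingular}\}.$$
The expression in braces does not depend on the scale of $w$. It is the trace that appears in Takeuchi's (1976) information criterion.

**LEMMA 2.4.** *We have $n\omega_n\le8\Lambda$ for all $n$, and $\liminf_n n\omega_n\ge\Lambda/2$.*

PROOF. The second claim follows from Lemma 2.2, since $\Gamma(np)\to p(R_pr_p^2)$ for nonsingular $p$.

For the first, attach to the support points of $p$ independent Feller diffusions $dW_t(z)=W_t(z)^{1/2}dB_t(z)$ with $W_0=p$. The variable $W_t(z)$ is a sum of a Poisson$(2p(z)/t)$ number of independent exponential variables with mean $t/2$; see Feller (1951). Take $t=4/n$. Jensen's inequality, applied conditionally on the Poisson numbers, gives $E\,S(W_t)\le(2/n)E\,S(\Pi)$, with $\Pi$ as in (2.3).

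Fix a nonsingular $\nu$. The map $w\mapsto S(w+\epsilon\nu)$ is smooth. By (2.2), its second derivative in $w(z)$ is $-2R(z)r(z)^2$, evaluated at $w+\epsilon\nu$. Hence $S(W_t+\epsilon\nu)$ has drift at least $-\Lambda$. It is dominated by $|W_t|+\epsilon|\nu|$, a square-integrable martingale. Itô's formula and $\epsilon\downarrow0$ give $E\,S(W_t)\ge S(p)-4\Lambda/n$. Comparison with (2.3) shows that $\Delta_n(p)\le8\Lambda/n$. □

## 3. Efficiency considerations.

Both lower bounds replace $p$ by a random finite population drawn from it. Shalev-Shwartz, Shamir, Srebro and Sridharan (2010) use a related resampling argument to show that learnability forces the minimal empirical risk to converge.

**THEOREM 3.1.** *Under Assumption 1, $\mathcal U_n\ge\omega_{2n}/2\ge\omega_n/16$.*

PROOF. Let $T$ be unbiased. We may assume that it is invariant under permutations of the sample. Let $p$ be exchangeable with finite support $\mathcal Z_0$. Define $\hat f(z)=\hat f(z;z_2,\dots,z_n)$ as the average of
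$$\frac n2\{T(z,z_2,\dots,z_n)-T(\bar z,z_2,\dots,z_n)\}$$
over the $2^{n-1}$ ways of swapping $z_2,\dots,z_n$.

Under an exchangeable $Q$, the variable $\hat f(Z_1;Z_2,\dots,Z_n)/n$ is the projection of $T$ onto the functions that are antisymmetric in $Z_1$ and symmetric in each other pair. The $n$ projections of this type are orthogonal, and $\theta=0$. Therefore
$$e_n(T)\ge E\,Q(\hat f^2)-S(Q). \tag{3.1}$$

We claim that $\hat f\in\psi+V$ on $\mathcal Z_0$. Let $q$ be exchangeable with support $\mathcal Z_0$, and let $\xi$ be an antisymmetric signed measure on $\mathcal Z_0$ that annihilates $V$. Then $q+t\xi\in\mathcal Q$ for small $t$. Differentiating the mean of $T$ gives $E_q\,\xi(\hat f)=\xi(\psi)$. The multinomial family on the unordered pairs is complete, so $\xi(\hat f)=\xi(\psi)$ identically. As $\xi$ was arbitrary, the claim follows.

Let $N_1$ and $N_2$ be the counting measures of independent $n$-samples from $p$, and let $Q$ be the symmetrization of $(N_1+N_2)/(2n)$. The observations $Z_2,\dots,Z_n$ use fewer than $n$ of these $2n$ individuals. Conditionally on the indices used, we may relabel so that they all belong to $N_1$. Then $\hat f$ is independent of $N_2$, and averaging (3.1) gives
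$$2n\,e_n(T)\ge E\,S(N_1+np)-E\,S(N_1+N_2). \tag{3.2}$$

Put $r=r_p$. Let $f_i=r+h_i$ be the minimizer for $N_i+np$, and let $\bar h=Eh_i$. By (2.1),
$$E\,N_1(f_1\bar h)=-nE\,p(f_1\bar h)=-np(\bar h^2)\le0.$$
Consequently
$$E\,N_1\big((f_1+h_2)^2\big)\le E\,N_1(f_1^2)+nE\,p(h_1^2)=E\,S(N_1+np)-nS(p).$$
The same holds with the indices reversed, and $f_1+h_2=f_2+h_1$. Adding the two inequalities, we obtain
$$E\,S(N_1+N_2)\le2E\,S(N_1+np)-2nS(p).$$
Thus the right side of (3.2) is at least $n\Delta_{2n}(p)$. Lemma 2.1 completes the proof. □

For general estimators we first show that a small excess forces a uniformly small bias. The argument is the differential inequality method of Hodges and Lehmann (1951). Taking $Q=\delta_o$ shows that $e_n(T)\ge0$.

**LEMMA 3.1.** *If $e_n(T)=\eta$, then $|E_QT-\theta|\le(\eta/n)^{1/2}$ for every finitely supported $Q\in\mathcal Q$.*

PROOF. This is immediate if $\sigma^2(Q)=0$, so assume otherwise. Restrict $V$ to the support of $Q$. For real $t$, let $g_t$ minimize $Q(e^{t\psi-g})$ over $V$. Every nonzero $g$ takes a negative value, so this strictly convex problem is coercive. Hence $g_t$ exists and is smooth in $t$.

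The distributions $Q_t\propto e^{t\psi-g_t}Q$ belong to $\mathcal Q$, and $Q_0=Q$. The score $\psi-\dot g_t-Q_t(\psi)$ is orthogonal to $V$. Thus the Fisher information and the derivative of $Q_t(\psi)$ both equal $\sigma_t^2=\sigma^2(Q_t)$, which is positive.

Let $b(t)$ be the bias of $T$ at $Q_t$. The Cramér–Rao inequality gives
$$n\operatorname{Var}T\ge(\sigma_t^2+b')^2/\sigma_t^2\ge\sigma_t^2+2b'.$$
Hence $nb^2+2b'\le\eta$ on the whole line. If $b(0)<-(\eta/n)^{1/2}$, then $b(t)\to-\infty$ as $t\to\infty$. If $b(0)>(\eta/n)^{1/2}$, then $b(t)\to\infty$ as $t\to-\infty$. Both are impossible, since $T$ takes finitely many values under these distributions. □

**THEOREM 3.2.** *Under Assumption 1, $\omega_n\le C(\mathcal E_n+1/n)^{1/5}$.*

PROOF. Let $T$ have excess $\eta$, and put $\epsilon=(\eta+1/n)^{1/5}$. As $\omega_n\le1$, we may assume that $\epsilon$ is below a small absolute constant. Let $p$ be finitely supported and exchangeable with $\Delta=\Delta_n(p)>0$. Write $S=S(p)$ and $r=r_p$, and set
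$$a=\frac n2,\qquad m=\frac{n(1+\epsilon)}\epsilon,\qquad s=\Big(\frac\epsilon{aS}\Big)^{1/2},\qquad\lambda=\frac{(a\epsilon)^{1/2}}m.$$

For $t\in\{0,s\}$, let $\Pi$ be a Poisson process with the positive intensity $a(1+s^2r^2-t|r|)p$. Let $\tilde\Pi$ be its symmetrization, and put
$$W=\tilde\Pi+at(|r|+r)p+(m-a)\delta_o,\qquad Q=W/|W|.$$
By symmetry and (2.1), $Q\in\mathcal Q$ and $\theta=atS/|W|$. Also $E|W|=m+\epsilon$ and $\operatorname{Var}|W|\le a+\epsilon$.

Given $W$, draw $J$ observations from $Q$, where $J$ is Poisson with mean $\epsilon|W|$. Let $T^*$ be $T$ evaluated at the first $n$ of them if $J\ge n$, and zero otherwise. Write $E_t$ for expectation in this experiment.

*The means.* We have $E_tJ\ge n(1+\epsilon)$ and $\operatorname{Var}J\le Cn$. Chebyshev's inequality gives $P(J<n)\le C/(n\epsilon^2)\le C\epsilon$. By the Cauchy–Schwarz inequality,
$$E_s\frac{\mathbf 1\{J\ge n\}}{|W|}\ge\frac{P(J\ge n)^2}{m+\epsilon}\ge\frac{1-C\epsilon}m.$$
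Now $asS/m=\lambda S^{1/2}$, and $(\eta/n)^{1/2}\le C\epsilon\lambda$ because $\eta\le\epsilon^5$. Lemma 3.1 therefore yields
$$E_sT^*-E_0T^*\ge\lambda(S^{1/2}-C\epsilon). \tag{3.3}$$

*The second moment.* For $t=0$, the process $\Pi$ is the sum of a Poisson process with intensity $ap$ and an independent one with mean size $\epsilon$. Use (2.3) when the latter is empty, and $S(\Pi)\le|\Pi|$ otherwise. This gives
$$E_0S(\Pi)\le a(S-\Delta/2)+(a+1)\epsilon.$$
Here $\theta=0$ and $\sigma^2(Q)\le S(\Pi)/(m-a)$. Since $a/m$ is of order $\epsilon$ and $\eta\le\epsilon^5$,
$$E_0T^{*2}\le\frac a{nm}\Big(S-\frac\Delta2+C\epsilon\Big). \tag{3.4}$$

*The likelihood ratio.* Each point $z$ of $\Pi$ produces a Poisson$(\epsilon)$ number of observations in $\{z,\bar z\}$. Record the groups of size at least two as units. Pool the groups of size one with the observations from the second term of $W$. This gives two independent Poisson processes. The statistic $T^*$ is a function of these processes and of randomness whose law does not depend on $t$.

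For Poisson intensities $\mu_1=\phi\mu_0$, the likelihood ratio has second moment $\exp\mu_0((\phi-1)^2)$. The pooled process has intensity
$$a\epsilon\big\{e^{-\epsilon}(1+s^2r^2-t|r|)+t(|r|+r)\big\}p.$$
As $p(r|r|)=0$, its contribution to the exponent is at most
$$a\epsilon e^{\epsilon}s^2\,p\big(\{(1-e^{-\epsilon})|r|+r\}^2\big)\le\epsilon^2e^\epsilon(1+\epsilon^2).$$
A point of $\Pi$ produces a larger group with probability at most $\epsilon^2/2$. These groups therefore contribute at most $(\epsilon^2/2)as^2S=\epsilon^3/2$.

The likelihood ratio thus has variance at most $\epsilon^2(1+C\epsilon)$. By the Cauchy–Schwarz inequality and (3.4),
$$(E_sT^*-E_0T^*)^2\le\lambda^2(S-\Delta/2+C\epsilon).$$
Together with (3.3) this gives $\Delta\le C\epsilon$. □

In a finite table the mean square error is continuous in $Q$, and $\sigma^2$ is upper semicontinuous. Mixing with the uniform distribution on $\mathcal Z$ then shows that both theorems remain true if the excess is computed only over tables that charge every point of $\mathcal Z$.

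## 4. Behavior of the proposed estimator.

By the theorem of Kiefer and Wolfowitz (1960), there is a finitely supported probability measure $\nu$ with $R_\nu\le d$ on $\mathcal Z$. Fix one.

Call a sequence $z_1,\dots,z_j$ *novel* for a nonsingular $w$ if
$$R_{w+\delta_{z_1}+\dots+\delta_{z_{i-1}}}(z_i)\ge1/3,\qquad i=1,\dots,j.$$
The empty sequence is allowed. This notion is modeled on the eluder sequences of Russo and Van Roy (2013).

Let $N$ be the counting measure of $m\le n$ observations, and put $w=\nu+N$. Let $P_N(f)$ be the maximum of $\sum_if(z_i)^2$ over the sequences of length at most $n-m$ that are novel for $w$. Define
$$\Psi(N)=\min_{f\in\psi+V}\{w(f^2)+2P_N(f)\}, \tag{4.1}$$
and let $f_N$ be the minimizer. When $z$ is identified with $(\psi(z),v(z))$, the admissible sequences form a compact set. The criterion is Borel in the data, and continuous and strongly convex in the coefficients. Hence $f_N$ is unique and measurable.

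For $n\ge4$ put $l=\lfloor n/4\rfloor$, and split the sample into halves $I_1$ and $I_2$. In half $i$, compute $f_N$ from the first $m$ observations for $m=l,\dots,2l-1$. Let $\bar f_i$ be the average of these $l$ functions. The estimator is
$$\hat\theta_n=\frac1n\Big(\sum_{j\in I_1}\bar f_2(Z_j)+\sum_{j\in I_2}\bar f_1(Z_j)\Big).$$
For $n<4$ we use the empirical estimator, whose excess is at most one.

**THEOREM 4.1.** *Under Assumption 1, $\hat\theta_n$ is unbiased on $\mathcal Q$ and*
$$e_n(\hat\theta_n)\le C\log^3(2d)\,(\omega_n+1/n).$$

The main point is that the penalty costs little. The next lemma, proved in Section 6, makes this precise.

**LEMMA 4.1.** *There is an absolute constant $C_0$ such that, with $B=C_0\log^3(2d)(1+n\omega_n)$, every counting measure $N$ with $|N|\le n$ satisfies*
$$S(N)\le S(\nu+N)\le\Psi(N)\le S(N)+B.$$

PROOF OF THEOREM 4.1. We first compare consecutive fits. Let $N=N'+\delta_z$ and $w=\nu+N$. Write $f=f_N$, $f'=f_{N'}$ and $h=f'-f$. Let $\iota$ be one if $R_{\nu+N'}(z)\ge1/3$, and zero otherwise.

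A sequence that is novel for $w$ is also novel for $\nu+N'$. If $\iota=1$, it remains so when $z$ is placed in front of it. Thus $P_{N'}(f')\ge P_N(f')+\iota f'(z)^2$. By the strong convexity of (4.1),
$$\Psi(N')+f'(z)^2\ge\Psi(N)+w(h^2)+2\iota f'(z)^2. \tag{4.2}$$

With $\rho=R_w(z)$, we claim that
$$2\{f'(z)^2-f(z)^2\}\le w(h^2)+2\iota f'(z)^2+8\rho f(z)^2. \tag{4.3}$$
This is clear if $\iota=1$ or $\rho=0$. Otherwise $0<\rho\le1/4$ by (2.2), and the left side equals
$$4f(z)h(z)+2h(z)^2\le8\rho f(z)^2+h(z)^2/\rho\le8\rho f(z)^2+w(h^2).$$
Combining (4.2) and (4.3) gives
$$f'(z)^2\le2f(z)^2+\Psi(N')-\Psi(N)+8R_w(z)f(z)^2. \tag{4.4}$$

At the points of $N$ we have $R_w\le1$. Also $w((f-r_w)^2)\le\Psi(N)-S(w)\le B$ by (2.1) and Lemma 4.1. Lemma 2.2 now shows that
$$N(R_wf^2)\le4\Gamma(w)+2w\big((f-r_w)^2\big)\le CB. \tag{4.5}$$

Let $N_m$ be the counting measure of $m$ draws from $Q$, and put $\Psi_m=E\Psi(N_m)$. Lemmas 2.1 and 4.1 give
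$$|\Psi_m-mS(Q)|\le B+m\omega_m\le CB.$$
Apply (4.4) with $z$ the $m$-th observation, and take expectations. The observations are exchangeable and $N(f_N^2)\le\Psi(N)$. With (4.5) we therefore get
$$E\,Q(f_{N_{m-1}}^2)\le2S(Q)+\Psi_{m-1}-\Psi_m+CB/m.$$
Average this over $m=l+1,\dots,2l$. The differences telescope, and convexity yields
$$E\,Q\big((\bar f_i-r_Q)^2\big)=E\,Q(\bar f_i^2)-S(Q)\le CB/n. \tag{4.6}$$

The rest is the usual sample splitting argument; compare Schick (1986) and Theorem 1 of Mou, Wainwright and Bartlett (2022). For $Q\in\mathcal Q$ write
$$n(\hat\theta_n-\theta)=\sum_{j=1}^n\{r_Q(Z_j)-\theta\}+A_1+A_2,$$
where $A_1=\sum_{j\in I_1}(\bar f_2-r_Q)(Z_j)$ and $A_2$ is defined symmetrically.

Given the second half, $\bar f_2-r_Q$ is a fixed element of $V$. It has mean zero and is orthogonal to $r_Q$. Hence $A_1$ has mean zero and is uncorrelated with the first sum, and $EA_1^2\le CB$ by (4.6). The same holds for $A_2$. The first sum has variance $n\sigma^2(Q)$, and the theorem follows. □

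This completes the proof of (1.1) and (1.2). With Lemma 2.4 they give the following.

**COROLLARY 4.1.** *Suppose Assumption 1 holds.*

(a) *For fixed $\mathcal Z$, $V$ and $\psi$, there are estimators with $e_n(T_n)\to0$ if and only if $\omega_n\to0$.*

(b) *If $\mathcal Z$, $V$ and $\psi$ vary with $n$, then $\omega_n\to0$ is necessary and $(\omega_n+1/n)\log^3(2d)\to0$ is sufficient.*

(c) *For fixed $\mathcal Z$, $V$ and $\psi$, we have $\Lambda/32\le\sup_n n\,\mathcal U_n\le C\log^3(2d)(1+\Lambda)$.*

The condition in (a) can fail even for $d=1$. On $[0,1]^2$ take $\psi=y-x$ and $v=(y-x)(x+y-1)$. Let $p$ put mass $\epsilon$ at $(1/2,1)$ and the rest at $(\delta,1)$. Then $S(p)\to1-\epsilon$ as $\delta\downarrow0$, while $E\,S(p_n)\le n\epsilon$. Thus $\omega_n=1$ for all $n$.

REMARK. The proof of Theorem 4.1 uses antisymmetry only through $\psi(o)=0$ and $v(o)=0$. Its bound therefore holds for any $d$ moment restrictions and any $|\psi|\le1$ with compact joint range, once such a point is adjoined in the definition of $\omega_n$. The lower bounds do need a restriction. For an exchangeable table and a symmetric $\psi$, the empirical estimator has excess zero although the overfit can be positive.

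## 5. Tables with equal marginals.

Let $G$ be a connected graph on $k$ categories. Let $\mathcal Z$ consist of the diagonal cells and both orientations of the edges, so that all other cells are structural zeros. Take $V=\{a(x)-a(y)\}$, which has dimension $k-1$. Write $\omega_n^*$ for the supremum of $\omega_n$ over antisymmetric $\psi$ with $|\psi|\le1$.

A measure $w$ gives the edge $\{x,y\}$ the weight $w(x,y)+w(y,x)$. With these weights as conductances, $R_w$ is the effective resistance. The function $r_w$ has the same sum as $\psi$ around each cycle, and its product with the weights is a circulation. We use standard facts about networks, for which see Lyons and Peres (2016).

**THEOREM 5.1.** *For all $n$ the following hold.*

(a) *If $G$ is a tree, then $\omega_n^*=0$.*

(b) *If $G$ is a triangulated polygon, then $c\min(1,k^2/n)\le\omega_n^*\le C\min(1,k^2/n)$.*

(c) *If $k$ is a multiple of three and $G$ contains all pairs with $|x-y|\le3$, then $c\min(1,k^3/n)\le\omega_n^*\le C\min(1,k^3/n)$.*

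Tables supported on the bands $|x-y|\le1$, $2$ and $3$ fall under (a), (b) and (c), respectively. Consider the least favorable $\psi$ and all sufficiently large $n$. On the band $|x-y|\le2$, the minimax excess $\mathcal E_n$ stays away from zero for $n\le k^2$, and it tends to zero if $n/(k^2\log^3k)\to\infty$. One more diagonal on each side changes $k^2$ to $k^3$. In both cases the number of free parameters is only of order $k$.

PROOF. On a tree every antisymmetric function lies in $V$. This gives (a).

*Lower bound in (b).* Let $\psi=1$ along the oriented boundary of the polygon. Give one boundary edge the weight $b=n/(k(k-1))$, and the other boundary edges the weight $n/k$. On the first edge, $r_w=k/2$ and $R_w=1/(2b)$. Hence
$$\Gamma(w)\ge\frac{bk^2}{4(1+2b)}\ge\frac{\min(k^2,n)}{12},$$
and Lemma 2.2 applies.

*Upper bound in (b).* By Lemma 2.4 it suffices to show that $\Lambda\le9k^2$. By continuity, assume that all edge weights $w_e$ are positive. Give the dual edges the resistances $w_e$, and ground the outer face. A circulation is a difference of face potentials, so $r_w$ is an electrical current in the dual network. Its source at each triangle is the sum of $\psi$ around that triangle, which has modulus at most three.

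By Minkowski's inequality it is now enough to prove
$$\sum_e w_eR_w(e)\,I_e^2\le1 \tag{5.1}$$
for the current $I$ produced by a unit source at one triangle.

Split the ground into one leaf for each boundary edge. The dual network becomes a tree, which we root at the source. Let $h(u)$ be the probability that the network walk from the root, absorbed at the leaves, visits $u$.

Let $e$ join $u$ to its child $u'$, and let $\varrho$ be the resistance from $u$ to the ground when $e$ is deleted. Then $h(u')=h(u)\varrho/(\varrho+w_e)$. By planar duality, $w_eR_w(e)=w_e/(w_e+\varrho')$, where $\varrho'\ge\varrho$ is the resistance between $u$ and $u'$ in the grounded dual network without $e$. Finally, $I_e$ is the probability of absorption below $e$, so $I_e\le h(u)$. Therefore
$$w_eR_w(e)I_e^2\le I_e\{h(u)-h(u')\}.$$
The sum of the right sides is the expected drop of $h$ from the root to the absorbing leaf. This proves (5.1).

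*Upper bound in (c).* Write $r_w(x,y)=\psi(x,y)-a(x)+a(y)$, and order the values of $a$. If two consecutive values differ by more than one, shrinking the gap to one increases no absolute residual. By uniqueness of the minimizer, $|r_w|\le k$. As $w(R_w)=k-1$, we get $\Lambda\le k^3$.

*Lower bound in (c).* Let $k=3j$. Put $\psi=1$ along the path $3j-2,\dots,4,1,3,6,\dots,3j$, and $\psi=0$ on all other edges. Give the path edges the weight $\alpha=n/(4j)$. For each $i\le j$, give the two edges joining $3i-1$ to $3i-2$ and $3i$ the weight $b=\alpha/(8j^2)$. These light edges have $R_w\ge1/(2b)$.

Fitting the path exactly shows that $S(w)\le bj^3$. Hence the absolute residuals on the path sum to at most $(2j\cdot bj^3/\alpha)^{1/2}=j/2$. The cycle through $3i-1$ has $\psi$-sum $2i-1$. For at least $j/2$ values of $i$, its two light residuals therefore sum to at least $j/2$. It follows that
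$$\Gamma(w)\ge\frac{bj^3}{16(1+2b)}\ge c\min(k^3,n).$$
Since $|w|\le n$, Lemma 2.2 applies. □

The overfit is defined through least squares, but the least squares estimator does not attain (1.1). Let $\tilde\theta_n$ be the average residual from regressing $\psi$ on $V$. This is the estimator of Peng and Schick (2005) with indicators as basis functions.

EXAMPLE. Take the full table on $\{0,\dots,2L\}$, so that $k=2L+1$. Let $\psi=\operatorname{sign}(y-x)$ and $n\ge k^3$. Put $\phi=1/(3n)$, and define $q$ by $2L(q+\phi)=1$. Set
$$Q(L,u)=Q(u,0)=\phi\quad\text{for }u>L,$$
$$Q(j-1,j)=q+L\phi/2,\qquad Q(j,j-1)=q-L\phi/2\quad\text{for }1\le j\le L.$$
The marginals are equal and $\theta=L^2/(3n)$. The choice $a(x)=-\min(x,L+1)$ shows that $\sigma^2(Q)\le L^3/(3n)$.

We have $n\tilde\theta_n=\sum_i\gamma_i\psi(Z_i)$, where $\gamma$ is the vector closest to $(1,\dots,1)$ that equalizes the weighted marginals. Let $F$ be the total weight of the cells $(L,u)$, $u>L$. Each step of the path must carry the net forward weight $F$, so $n\tilde\theta_n=LF$.

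Let $A_j$ and $A_j'$ be the counts in $(j-1,j)$ and $(j,j-1)$. Let $H_u$ and $H'_u$ be the counts in $(L,u)$ and $(u,0)$. With $0/0=0$, put
$$K=\sum_{u>L}\frac{H_uH_u'}{H_u+H_u'}.$$
If $K=0$ or some $A_j+A_j'=0$, then $F=0$. Otherwise, minimizing over all weights with a given $F$ leaves, up to a constant, the criterion
$$\frac{F^2}K-4F+\sum_j\frac{(F-A_j+A_j')^2}{A_j+A_j'}.$$
Its minimizer is
$$F=\Big(2+\sum_j\frac{A_j-A_j'}{A_j+A_j'}\Big)\Big/\Big(\frac1K+\sum_j\frac1{A_j+A_j'}\Big).$$

Given $K$ and the totals $A_j+A_j'$, the sum in the numerator has mean $L^2\phi/(2q)\le1$. Hence
$$EF\le3EK\le\tfrac32\sum_uE[H_uH_u']\le L/6.$$
The bias of $\tilde\theta_n$ is thus at least $L^2/(6n)$ in modulus, and
$$e_n(\tilde\theta_n)\ge\frac{L^3(L-12)}{36n}.$$
For large $k$ this is of order $k^4/n$, whereas $e_n(\hat\theta_n)\le Ck^3\log^3k/n$. □

## 6. Proof of Lemma 4.1.

Only the last inequality needs proof. Put $w=\nu+N$.

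At the minimizer in (4.1), zero lies in the convex hull of the gradients of the active quadratics. Hence $\Psi(N)=S(w+2\mu)$, where $\mu$ is a finite convex combination of counting measures of sequences that are novel for $w$. Also $|w+2\mu|\le3n$. We shall remove $2\mu$ gradually, at each point at a rate that depends on its current leverage.

For $0\le u\le2\mu$ put
$$D(u)=\log\det M(w+u)-\log\det M(w).$$
Let $z_1,\dots,z_j$ be novel for $w$, and let $a$ be a function with values in $[0,1]$. The determinant formula for rank one updates and the monotonicity of leverage give
$$D\Big(\sum_ia(z_i)\delta_{z_i}\Big)\ge\sum_i\log\Big(1+\frac{a(z_i)}3\Big)\ge\frac14\sum_ia(z_i).$$
Write $u=2a\mu$. Since $D$ is increasing and concave, we obtain
$$|u|\le8D(u). \tag{6.1}$$

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $M(w)^{-1}M(u)$. Their sum is $u(R_w)\le d|u|$, by the choice of $\nu$. Thus
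$$D(u)\le d\log(1+|u|)\le d|u|^{1/2}.$$
With (6.1) this shows that $|u|\le64d^2$, $D(u)\le8d^2$ and $\lambda_i\le64d^3$.

Put $\ell=1+\log(1+64d^3)$. For $0\le\lambda\le64d^3$,
$$\frac\lambda{1+\lambda}\le\log(1+\lambda)\le\frac{\ell\lambda}{1+\lambda}.$$
As $u(R_{w+u})=\sum_i\lambda_i/(1+\lambda_i)$, it follows that
$$D(u)/\ell\le u(R_{w+u})\le D(u). \tag{6.2}$$

Now let $u_t$ solve the differential equation
$$\dot u_t(z)=-u_t(z)\,\frac{R_t(z)}{1+R_t(z)},\qquad u_0=2\mu,\qquad R_t=R_{w+u_t},$$
on the finite support of $\mu$. The solution exists for all $t\ge0$ and stays between $0$ and $2\mu$. While $u_t\ne0$, the Cauchy–Schwarz inequality, (6.1) and (6.2) give
$$-\frac d{dt}D(u_t)=u_t\Big(\frac{R_t^2}{1+R_t}\Big)\ge\frac{u_t(R_t)^2}{|u_t|+u_t(R_t)}\ge\frac{D(u_t)}{9\ell^2}.$$
At time $\tau=9\ell^3$ we therefore have $|u_\tau|\le64d^2e^{-\ell}\le1$.

On the other hand, (2.2) and Lemma 2.2 give
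$$-\frac d{dt}S(w+u_t)=u_t\Big(\frac{R_t}{1+R_t}\,r_{w+u_t}^2\Big)\le\Gamma(w+u_t)\le6n\omega_n.$$
Integrating over $[0,\tau]$ yields
$$\Psi(N)\le S(N+\nu+u_\tau)+54\,\ell^3\,n\omega_n.$$
Two applications of Lemma 2.3 remove $u_\tau$ and $\nu$ at a cost of $C(1+n\omega_n)$. Since $\ell\le C\log(2d)$, the lemma follows. □
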